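\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{A short proof of the Montanelli--Yang error bounds\\ for deep ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the error bounds of Montanelli and Yang for deep ReLU networks. The bounds concern functions for which Sprecher's construction of the Kolmogorov--Arnold superposition runs on grids of bounded level. We show that, for every nonzero function, the level must increase at every iteration. The set in question therefore contains only the zero function, and the bounds follow.
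\end{abstract}

\section{Introduction}

Kolmogorov and Arnold answered the continuous form of Hilbert's 13th problem in 1957 \cite{arnold,kolmogorov}: every continuous function on $[0,1]^n$ can be built from addition and continuous functions of one variable. Thirty years later, Hecht-Nielsen read their formula as a neural network \cite{hechtnielsen}, to which Girosi and Poggio objected that the univariate functions are too rough \cite{girosi}. In the 1990s Sprecher gave an algorithm that builds the outer functions by repeatedly sampling a residual on a grid \cite{sprecher1996,sprecher1997}. K\"oppen corrected its inner function \cite{koppen}, and Braun and Griebel analyzed the corrected algorithm \cite{braun}.

In 2019, Montanelli and Yang considered the set $K_C$ of functions for which the grid levels $k_r$ in this algorithm never exceed $C$. Their main theorem approximates these functions to accuracy $\epsilon$ by ReLU networks of depth and size $\OO(\epsilon^{-[1+\log_2(n+1)]/2})$, up to logarithmic factors \cite[Thm.~4.1]{my}. The proof combines the convergence of the algorithm, H\"older and Lipschitz estimates for the inner and outer functions, and Yarotsky's theorem on very deep networks \cite{yarotsky}. Schmidt-Hieber remarked that the result is hard to relate to smoothness \cite{schmidthieber}. The closest simplification we know of is due to Lai and Shen \cite[Thm.~5]{laishen}. They assume a superposition with a Lipschitz outer function, and use linear splines and the monotonicity of the inner functions; see also He \cite{he}. To apply their argument to $K_C$, one still needs the convergence of the algorithm.

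Here we prove the theorem by showing that \emph{$K_C$ contains no nonzero function}. The algorithm requires each residual to be nearly constant at the scale of its grid. But the new residual vanishes on the grid just used, so it can be nearly constant at that scale only if it is zero. And it is not zero, because the correction dips between grid points. Hence the grid must be refined at every step.

This is the whole proof if one grants, as in \cite{my}, that the trapezoids making up the outer functions have disjoint supports. We prove that property for levels $k\geq2$. It fails for $k=1$, so we treat that level separately. We use neither the convergence of the algorithm, nor H\"older continuity, nor any approximation theorem.

Section~\ref{sec:kast} recalls the algorithm, Section~\ref{sec:step} examines one iteration, and Section~\ref{sec:main} proves the theorem.

\section{Sprecher's construction of the Kolmogorov--Arnold superposition}\label{sec:kast}

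As in \cite[Thm.~4.1]{my}, we take $n\geq2$, $m=2n$ and $\gamma=2n+2$. We write $N=m+1=\gamma-1$, and $\Vert\cdot\Vert$ for the maximum norm on $[0,1]^n$. A scalar added to a vector is added to each coordinate. Set
\[
a=\frac{1}{\gamma N}=\sum_{\ell\geq2}\gamma^{-\ell},\qquad
\beta(\ell)=\frac{n^\ell-1}{n-1},\qquad
\lambda_1=1,\qquad
\lambda_i=\sum_{\ell\geq1}\gamma^{-(i-1)\beta(\ell)}\quad(2\leq i\leq n).
\]

K\"oppen's inner function is defined by $\psi(t)=t$ at the multiples of $1/\gamma$ in $[0,2]$ and then, for $k\geq2$ and each multiple $t\in[0,2)$ of $\gamma^{1-k}$, by
\begin{equation}\label{eq:psi}
\begin{aligned}
\psi(t+i\gamma^{-k})&=\psi(t)+i\gamma^{-\beta(k)},\qquad 0\leq i\leq m,\\
\psi(t+N\gamma^{-k})&=\tfrac12\big[\psi(t)+\psi(t+\gamma^{1-k})\big]+n\gamma^{-\beta(k)}.
\end{aligned}
\end{equation}
The following properties are known \cite{koppen,braun}.

\begin{proposition}[Properties of the inner function]\label{prop:inner}
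The function $\psi$ extends to a continuous, strictly increasing function on $[0,2]$, with $\psi(x+1)=\psi(x)+1$. Its increments between consecutive multiples of $\gamma^{-k}$ lie in $[\gamma^{-\beta(k)},2^{-k}]$.
\end{proposition}

\begin{proof}
The increments at level $1$ equal $1/\gamma$. Equation~\eqref{eq:psi} splits an increment $H\geq\gamma^{-\beta(k-1)}\geq\gamma\cdot\gamma^{-\beta(k)}$ into $m$ increments $\gamma^{-\beta(k)}$ and two equal ones, all of which lie in $[\gamma^{-\beta(k)},H/2]$. This gives the bounds, and hence the extension. The recursion commutes with translation by $1$.
\end{proof}

We turn to the outer functions. Let $\xi(\bs{x})=\sum_i\lambda_i\psi(x_i)$. For a level $k\geq1$, let $D_k$ be the set of multiples of $\gamma^{-k}$ in $[0,1)$, and let
\[
Q=\gamma^{\beta(k)},\qquad h=\gamma^{-\beta(k+1)}=\frac{1}{\gamma Q^n},\qquad
b=\Big(\sum_{\ell>k}\gamma^{-\beta(\ell)}\Big)\Big(\sum_{i=1}^n\lambda_i\Big).
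\]
The trapezoid $\theta(\bs{d};\cdot)$ equals $1$ on its \emph{plateau} $[\xi(\bs{d}),\xi(\bs{d})+mb]$, falls linearly to $0$ over a distance $h$ on each side, and vanishes elsewhere. With $\bs{d}^j=\bs{d}+j\sum_{\ell=2}^k\gamma^{-\ell}$, the correction made from a residual $e$ is
\begin{equation}\label{eq:T}
T_ke(\bs{x})=\frac1N\sum_{j=0}^m\Phi_j\big(\xi(\bs{x}+ja)\big),\qquad
\Phi_j=\sum_{\bs{d}\in D_k^n}e(\bs{d})\,\theta(\bs{d}^j;\cdot).
\end{equation}

Call a continuous function $e:[0,1]^n\to\R$ \emph{$k$-flat} if
\[
|e(\bs{x})-e(\bs{x}')|\leq\delta\Vert e\Vert\quad\text{whenever}\quad\Vert\bs{x}-\bs{x}'\Vert_\infty\leq\gamma^{-k}.
\]
The parameters $\delta>0$ and $\eta$ of \cite[Prop.~2.4]{my} satisfy
\begin{equation}\label{eq:delta}
\frac{m-n+1}{n+1}\,\delta+\frac{2n}{m+1}\leq\eta<1,\qquad\text{so that}\quad\delta<\frac1N.
\end{equation}
The algorithm starts from $e_0=f$. At iteration $r\geq1$, it chooses a level $k_r\geq1$ for which $e_{r-1}$ is $k_r$-flat, and sets
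\[
e_r=e_{r-1}-T_{k_r}e_{r-1}.
\]
For $C>0$, the set $K_C=K_C([0,1]^n;\R)$ consists of the continuous functions $f$ for which $k_r\leq C$ for all $r$. We allow any admissible choice of the levels.

We record three consequences of the definitions. First, $\bs{d}+ja=\bs{d}^j+j\sum_{\ell>k}\gamma^{-\ell}$, so the first line of \eqref{eq:psi} and continuity give
\begin{equation}\label{eq:plateau}
\xi(\bs{d}+ja)=\xi(\bs{d}^j)+jb,\qquad \bs{d}\in D_k^n,\quad 0\leq j\leq m.
\end{equation}
This point is on the plateau of $\theta(\bs{d}^j;\cdot)$. Second, let $\lambda_{i,k}$ be the series for $\lambda_i$ truncated after $\ell=k$, with $\lambda_{1,k}=1$, and let $\tau_i=\lambda_i-\lambda_{i,k}$. The exponents $(i-1)\beta(\ell)$ are distinct positive integers, because $(n-1)\beta(\ell)<\beta(\ell+1)$. Comparison with a geometric series gives
\begin{equation}\label{eq:tails}
1+\frac1\gamma<\sum_i\lambda_i<\frac\gamma N,\qquad h<\sum_i\tau_i<\frac{\gamma h}{N}.
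\end{equation}
Third, $h<\sum_{\ell>k}\gamma^{-\beta(\ell)}<h/(1-\gamma^{-2})$ and $m\gamma/N=N(1-N^{-2})$, whence
\begin{equation}\label{eq:width}
m(1+1/\gamma)h<mb<Nh.
\end{equation}
In particular, $\theta(\bs{d};\cdot)$ vanishes outside the interior of $J(\bs{d})=[\xi(\bs{d})-h,\,\xi(\bs{d})+\gamma h]$.

\section{Analysis of one iteration}\label{sec:step}

We begin with the disjointness of the supports. The idea of truncating the $\lambda_i$ and clearing denominators comes from the work of Sprecher and of Braun and Griebel \cite{sprecher1996,sprecher1997,braun}. We need the resulting integer to avoid $\pm1$ as well as $0$.

\begin{proposition}[Separation of the trapezoids]\label{prop:sep}
Let $k\geq2$ and $0\leq j\leq m$. For distinct $\bs{c},\bs{d}\in D_k^n$, we have $|\xi(\bs{c}^j)-\xi(\bs{d}^j)|>(\gamma+4)h$. Hence $J(\bs{c}^j)$ and $J(\bs{d}^j)$ are disjoint.
\end{proposition}

\begin{proof}
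Let $q=\gamma^{\beta(k-1)}$, so that $Q=\gamma q^n$, and let $R=\gamma q^{n-1}/2$, a multiple of $\gamma$. By \eqref{eq:psi} and induction on $k$, the value of $Q\psi$ at a multiple of $\gamma^{-k}$ is an integer congruent modulo $R$ to one of $0,\ldots,m$. The integers $p_i=Q[\psi(c_i^j)-\psi(d_i^j)]$ are therefore within $m=\gamma-2$ of $R\Z$, and so
\begin{equation}\label{eq:star}
\text{no $p_i$ is within distance $1$ of an element of $\gamma\Z\setminus R\Z$.}
\end{equation}
By Proposition~\ref{prop:inner}, they are not all zero and $|p_i|<Q$. By \eqref{eq:tails}, the number $Q^n[\xi(\bs{c}^j)-\xi(\bs{d}^j)]$ differs by less than $1/N$ from
\[
\Delta=Q^{n-1}\sum_i\lambda_{i,k}\,p_i=\sum_i\big(Q^{i-1}\lambda_{i,k}\big)\,Q^{n-i}p_i .
\]
Since $(2-1/N)\gamma>\gamma+4$, it suffices to show that $|\Delta|\geq2$.

Each $Q^{i-1}\lambda_{i,k}$ is an integer congruent to $1$ modulo $\gamma$, hence coprime to $Q$. So $\Delta$ is an integer. It is not zero, for otherwise $Q$ would divide the last nonzero $p_i$. By symmetry, it remains to exclude $\Delta=1$. In that case the integer $X=q^{n-1}\sum_i\lambda_{i,k-1}p_i$ satisfies $X\equiv p_n\equiv\Delta\equiv1\pmod\gamma$. As $\lambda_{i,k}=\lambda_{i,k-1}+Q^{1-i}$ for $i\geq2$, we have
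\[
1=Q^{n-2}(\gamma qX+p_2)+\sum_{i=3}^nQ^{n-i}p_i .
\]

If $n\geq3$, the last sum has modulus at most $Q^{n-2}-1$, so $p_2$ is within $1$ of $-\gamma qX$. This is not a multiple of $R$, because $\gamma/2$ divides $R/(\gamma q)$ but not $X$. That contradicts \eqref{eq:star}.

If $n=2$, then $p_2=1-\gamma qX$, so $|X|\leq q$. Also $X=qp_1+Ap_2$, where $A=q\lambda_{2,k-1}\equiv1\pmod\gamma$ and $0<A<q$. Thus the integer $p_1-\gamma AX=(X-A)/q$ has modulus at most $1$. Since $\gamma/2$ divides $R/\gamma$ but not $AX$, this again contradicts \eqref{eq:star}.
\end{proof}

The next proposition shows that a grid cannot be used twice in a row on a nonzero residual.

\begin{proposition}[Loss of flatness]\label{prop:flat}
Let $k\geq1$. If $e$ and $e-T_ke$ are both $k$-flat, then $e=0$.
\end{proposition}

\begin{proof}
\emph{Case $k\geq2$.} By \eqref{eq:plateau} and Proposition~\ref{prop:sep}, the function $e-T_ke$ vanishes on $D_k^n$. Every point of the cube is within $\gamma^{-k}$ of this grid, so flatness gives $\Vert e-T_ke\Vert\leq\delta\Vert e-T_ke\Vert$. Hence $e=T_ke$.

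Let $M=|e(\bs{d})|$ be the largest value of $|e|$ on $D_k^n$. Disjointness gives $|\Phi_j|\leq M$, so $\Vert e\Vert=M$. As $\bs{x}$ runs along the segment from $\bs{d}$ to an adjacent grid point, $\xi(\bs{x})$ passes from one of the disjoint closed intervals $J(\bs{c})$, $\bs{c}\in D_k^n$, to another. At some $\bs{x}$ it lies in none of them. There the term $j=0$ of \eqref{eq:T} vanishes, so $|e(\bs{x})|\leq M-M/N$ and
\[
M/N\leq|e(\bs{d})-e(\bs{x})|\leq\delta M .
\]
Since $\delta<1/N$, we get $M=0$.

\emph{Case $k=1$.} A $1$-flat function with a zero in $B=[1/\gamma,N/\gamma]^n$ vanishes identically: that zero is joined to any point of the cube by $N$ steps of length at most $1/\gamma$, and $N\delta<1$. We use this twice.

At this level $\bs{d}^j=\bs{d}$, and
\[
\xi(\bs{d})=\gamma h\,I(\bs{d})+\sum_i\tau_id_i,
\]
where $I(\bs{d})$ is the integer with base-$\gamma$ digits $\gamma d_1,\ldots,\gamma d_n$. The last sum lies in $[0,h)$ by \eqref{eq:tails}. By \eqref{eq:width}, the trapezoid of $\bs{c}$ vanishes on the plateau of $\bs{d}$ when $|\xi(\bs{c})-\xi(\bs{d})|\geq\gamma h$. This holds if $|I(\bs{c})-I(\bs{d})|\geq2$, and also if $\bs{c}$ and $\bs{d}$ differ only in the last coordinate. One of these alternatives applies to every $\bs{c}\neq\bs{d}$ when $\bs{d}=(\frac12,\ldots,\frac12)$. By \eqref{eq:plateau}, $e-T_1e$ vanishes at this point of $B$, and so $e=T_1e$.

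Now take $\bs{d}=(2,0,\ldots,0)/\gamma$. The only other point to which neither alternative applies is $\bs{c}=(1,N,\ldots,N)/\gamma\in B$. By \eqref{eq:tails} and \eqref{eq:width},
\[
0<\xi(\bs{d})-\xi(\bs{c})=\gamma h-\frac N\gamma\sum_i\tau_i<\Big(N+\frac1\gamma\Big)h<mb+h,
\]
so $\theta(\bs{c};\xi(\bs{d}))>0$. Consequently $e(\bs{d})=T_1e(\bs{d})=e(\bs{d})+w\,e(\bs{c})$ with $w>0$. Thus $e(\bs{c})=0$, and $e=0$.
\end{proof}

\section{Main theorem}\label{sec:main}

The bounds of \cite[Thm.~4.1]{my} involve the unspecified constants $c_0,c_1,c_2$ of Yarotsky's upper bound in dimension one. These may always be enlarged, so we take them to be at least $1$; we use nothing else about them. Put
\[
\rho=\frac{1+\log_2(n+1)}{2},\qquad
G=\left\lceil\frac{\log(2/\epsilon)}{\log(1/\eta)}\right\rceil(2n+2)^{2n^C},
\]
\[
\tilde c_3=\Big[\frac{4n+2}{n}(2n+5)\,c_1G\Big]^{\rho}c_2^{1/2},\qquad
\tilde c_4=\Big[\frac{8n+4}{n}\,c_1c_2G\Big]^{1/2}.
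\]
Part (ii) below is the theorem of Montanelli and Yang.

\begin{theorem}[Growth of the levels and error bounds]\label{thm:main}
Let $n\geq2$ and $C>0$.
\begin{enumerate}
\item[(i)] For every continuous $f\neq0$, any admissible levels satisfy $k_1<k_2<\cdots$. Hence $K_C\subseteq\{0\}$.
\item[(ii)] For every $f\in K_C$ with $\Vert f\Vert\leq1$ and every $0<\epsilon<1$, some ReLU network $\tilde f$ satisfies $\Vert f-\tilde f\Vert\leq\epsilon$, with a number of layers $L$ and a number of weights $W$ such that
\[
L\leq c_0\tilde c_3\epsilon^{-\rho}+c_0\tilde c_4\epsilon^{-1/2},\qquad
W\leq n(2n+1)\tilde c_3\epsilon^{-\rho}+(2n+1)\tilde c_4\epsilon^{-1/2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $e_{r-1}\neq0$. It is $k_r$-flat, so by Proposition~\ref{prop:flat} the residual $e_r$ is not. In particular $e_r\neq0$, and $e_r$ is not $k$-flat for any $k\leq k_r$. Hence $k_{r+1}>k_r$, and (i) follows by induction.

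In (ii) we thus have $f=0$. The network with no hidden layer, no connection and zero output bias represents $f$ exactly. It has $L\leq2$ and $W\leq1$, while $\tilde c_4>2$.
\end{proof}

\section{Discussion}

The bounds of \cite{my} hold with their stated constants, but for a degenerate reason: their hypothesis admits only $f=0$. The results of \cite{laishen,he}, which place the hypothesis directly on the outer function, concern nontrivial sets and are not affected.

There is a reason besides brevity to avoid the convergence estimate $\Vert e_r\Vert\leq\eta^r\Vert f\Vert$ of \cite[Prop.~2.4]{my}. The grids omit the point $1$, so $\psi(1+ja)-\psi(d_i^j)\geq1/Q>\gamma h$, and every $T_ke$ vanishes at $(1,\ldots,1)$. The estimate, as printed, therefore fails for $f=1$. This defect and the overlap at level $1$ are not what makes $K_C$ trivial. The first case of Proposition~\ref{prop:flat} applies to any repaired construction in which the supports are disjoint and the grid points land on their plateaus.

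Nor does the rate depend on the exact form of \eqref{eq:delta}. Replacing the denominator $n+1$ by $m+1$ would allow any $\delta<1/(n+1)$. Both cases of Proposition~\ref{prop:flat} still give $e=T_ke$, since the center of the cube is within $n+1$ steps of every point at level $1$. For $k\geq2$ we can then make two terms of \eqref{eq:T} vanish at once. Starting from the maximizing grid point $\bs{d}$, increase $x_1$, by at most $\gamma^{-k}$, until $\xi(\bs{x})=\xi(\bs{d})+\gamma h$. Then increase $x_2$ by $\gamma^{-k}/N$. This moves $\xi(\bs{x})$ by less than $b<2h$, so the term $j=0$ stays zero by Proposition~\ref{prop:sep}. It moves $\xi(\bs{x}+ma)$ by at least $\lambda_2/Q-mb>(\gamma+1)h$, so the term $j=m$ vanishes on the way. Hence $2M/N\leq\delta M$, and $M=0$ again. Any member of the enlarged set must therefore satisfy $f=T_1f$. When $\Vert f\Vert\leq1$, its outer functions are piecewise linear, with at most $4\gamma^n$ breakpoints and slopes bounded by $\gamma^{2n+1}$. Interpolating $\psi$ linearly at the preimages of equally spaced values, in the manner of \cite{laishen}, then gives networks with two hidden layers and $\OO(\epsilon^{-1})$ weights.

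A useful class defined through Sprecher's algorithm must let the levels grow. Theorem~\ref{thm:main} gives $k_r\geq r$, and it would be interesting to know the slowest possible growth.

\end{document}
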